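# LIMITS OF VARIABLE ORDERING IN GREEDY HEURISTICS FOR SATISFIABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tight bounds are derived for deterministic heuristics for maximum satisfiability that order the variables adaptively and never revise a truth value. If every clause has at least $l$ literals, a heuristic that sees only how many unsatisfied clauses contain each literal cannot guarantee more than $l/(l+1)$ of the optimal. For $l=1$, this bound also holds for priority algorithms that see the names, but not the lengths, of a variable's clauses. For priority algorithms that see only a variable's counts by sign and current clause length, after complementary unary clauses are canceled, the best ratio is exactly $(1+2\cos(\pi/9))/4=0.7198\ldots$. No such algorithm does better, even on nearly satisfiable instances with at most two literals per clause. A threshold heuristic attains this ratio for clauses of all lengths.

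**Key words.** satisfiability, greedy heuristics, priority algorithms, lower bounds

**AMS(MOS) subject classification.** 68Q25

## 1. Introduction.

This paper asks how much a greedy heuristic for maximum satisfiability can gain by choosing the order of its variables. The greedy heuristic analyzed by Kohli and Krishnamurti [7] sorts the variables before every step, but its tight ratio of $\frac12$ owes nothing to the sorting. They raise the ratio to $\frac23$ by randomizing the truth values. Their worst-case example [7, Fig. 5], however, is solved optimally if the variables are taken in reverse order. A better ordering rule might therefore replace randomization. We determine exactly what ordering can achieve for three classes of heuristics.

Johnson [6] proves the ratio $l/(l+1)$ for the greedy heuristic when all clauses have at least $l$ literals. His second heuristic weights clauses by their lengths and has ratio $\frac23$ (Chen, Friesen, and Zheng [3], Engebretsen [5]). A random order improves this by a positive constant (Costello, Shapira, and Tetali [4]). Suitably randomized truth values give $\frac34$ (Poloczek et al. [12]), which is optimal if an adversary fixes the order (Lalani [8]). If the adversary also hides the clause lengths, the two ratios in [7] are optimal for deterministic and randomized heuristics, respectively (Azar, Gamzu, and Roth [1]).

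Less is known when the heuristic chooses the order. The usual framework is that of priority algorithms (Borodin, Nielsen, and Rackoff [2]), for which Pena and Borodin [10] survey the input models. The closest result to ours is due to Poloczek [11], [12]. He shows that no deterministic adaptive priority algorithm exceeds $(3+\sqrt{33})/12=0.7287\ldots$, in a model that reveals clause lengths and the other variables of each clause. We know of no smaller published bound for the weaker models considered here, and of no published deterministic priority algorithm with ratio above $\frac23$.

Our results are as follows. With literal counts alone, no deterministic rule for ordering and setting the variables improves on $l/(l+1)$, even for satisfiable instances. With clause names but no lengths, the best ratio of a deterministic priority algorithm is still $\frac12$. With counts by length, taken after complementary unary clauses are canceled, the best such ratio is

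$$\rho=\frac{1+2\cos(\pi/9)}{4}=0.71984\ldots,$$

the largest root of $64\rho^3-48\rho^2+1=0$. The main work is to construct instances that hold every heuristic in this last class to $\rho$. The construction relies on the cancellation and on the absence of clause names and neighbor names, so it does not lower Poloczek's bound in his richer model.

Section 2 defines the three classes. Section 3 treats the two that do not see lengths. Section 4 describes a heuristic with ratio $\rho$, and Section 5 proves that it is optimal in its class.

## 2. The Msat problem and three classes of heuristics.

An instance of Msat has $n$ nonempty clauses on $k$ variables, with literals $u_j,\bar u_j$ for $j=1,\dots,k$. Clauses may be repeated, but no clause contains a variable twice. Let $m$ be the largest number of clauses satisfied by a truth assignment, and let $f$ be the number satisfied by a heuristic. The performance ratio is the infimum of $f/m$ over instances.

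All heuristics below are deterministic and set one variable per step, irrevocably. Satisfied clauses are then deleted, and the false literal is removed from the other clauses. Time and memory are unrestricted.

A *count heuristic* knows $k$ and $n$. Before each step it sees, for every unassigned literal, the number of remaining clauses containing it. It then chooses any unassigned variable and either value. The greedy heuristic of [7] belongs to this class.

In a *priority algorithm*, each unassigned variable is represented by an *item*. Before each step, the algorithm linearly orders all conceivable items, in a way that may depend on the items received so far. It receives the first item that represents an unassigned variable, and must set that variable. We consider two kinds of item.

For a *name heuristic*, the item gives the variable's name and, for each of its literals, the names of the original clauses containing it. This is Model 0 of [10]. The heuristic may also know $k$ and $n$.

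For a *length heuristic*, pairs of complementary unary clauses are canceled before each step. Such a pair adds one to the value of every assignment and is counted in $f$ accordingly. The clauses that remain are 2-satisfiable in the sense of Lieberherr and Specker [9]. Let $n_h(u)$ be the number of them that contain literal $u$ and have current length $h$. The item gives the variable's name and its *profile* $(n_h(u),n_h(\bar u))_{h\ge1}$. The heuristic receives nothing else; in particular, it is not told $k$ or $n$.

## 3. Heuristics that do not see lengths.

An ordering rule is useless if all literals have the same count at every step. The following example shows that this can happen while the heuristic loses many clauses.

*Example* 1. In Fig. 1 every literal occurs three times. After $u_1$ is set false, every unassigned literal occurs twice. By relabeling, we can arrange that any given count heuristic begins by setting $u_1$ and $u_2$ false. It then satisfies at most 7 clauses, whereas the all-true assignment satisfies all 12.

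| Copies | $u_1$ | $\bar u_1$ | $u_2$ | $\bar u_2$ | $u_3$ | $\bar u_3$ | $u_4$ | $\bar u_4$ |
|---|---|---|---|---|---|---|---|---|
| 3 | 1 | 0 | 0 | 0 | 0 | 0 | 0 | 0 |
| 2 | 0 | 0 | 1 | 0 | 0 | 0 | 0 | 0 |
| 1 | 0 | 1 | 1 | 0 | 0 | 1 | 0 | 0 |
| 1 | 0 | 1 | 0 | 0 | 1 | 0 | 0 | 1 |
| 1 | 0 | 1 | 0 | 1 | 0 | 0 | 1 | 0 |
| 1 | 0 | 0 | 0 | 1 | 1 | 0 | 0 | 1 |
| 1 | 0 | 0 | 0 | 1 | 0 | 1 | 1 | 0 |
| 1 | 0 | 0 | 0 | 0 | 1 | 0 | 0 | 1 |
| 1 | 0 | 0 | 0 | 0 | 0 | 1 | 1 | 0 |

FIG. 1. *Clauses for Example* 1. *An entry* 1 *means that the clause contains the literal.*

**THEOREM 1.** *For every count heuristic, every $l\ge1$, and every $\varepsilon>0$, there is a satisfiable instance with clause lengths between $l$ and $l+2$ for which $f/m\le l/(l+1)+\varepsilon$.*

*Proof.* Let $k$ be large, $c=\lceil l/2\rceil$, and $r=k-2c$. Put

$$d_t=l\,k!\binom{k-t}{c}\quad(1\le t\le r+1),\qquad S=\sum_{t=1}^r d_t.$$

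Then $d_t-d_{t+1}=cd_t/(k-t)$ for $t\le r$.

A *ring* on $j\ge2c$ cyclically ordered variables consists of $j$ clauses, one for each starting position. Each clause contains $2c$ consecutive variables, the first $c$ unnegated and the others negated. Every literal occurs $c$ times in a ring. The instance consists of the following clauses.

(a) For each $t\le r$, take $d_t/(k-t)$ copies of a ring on variables $t+1,\dots,k$, and add $\bar u_t$ to each of these $d_t$ clauses.

(b) Take $d_{r+1}/c$ copies of a ring on the last $2c$ variables.

(c) Write $u_t$ consecutively $d_t$ times, for $t=1,\dots,r$, and deal these $S$ literals cyclically into $S/l$ clauses.

Since $d_{l+1}/d_1\to1$ as $k$ grows, we have $d_1\le S/l$ for large $k$. Hence no clause in (c) repeats a literal. The all-true assignment satisfies every clause.

Suppose $u_1,\dots,u_{t-1}$ have been set false, where $t\le r$. Consider variable $s\ge t$, and let $s'=\min\{s,r+1\}$. The number of remaining clauses containing either of its literals is

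$$d_{s'}+\sum_{j=t}^{s'-1}(d_j-d_{j+1})=d_t.$$

Now run the heuristic for $r$ steps, reporting at step $t$ that every count is $d_t$. Label the variables and their literals so that step $t$ sets $u_t$ false. The reports are then correct for our instance, and all clauses in (c) are lost. Thus

$$\frac fm\le\frac{S+2d_{r+1}}{S+S/l+2d_{r+1}}.$$

As $d_{r+1}/S\le1/r$, the theorem follows. □

Johnson's bound [6] shows that Theorem 1 is tight. Clause names allow a heuristic to ask for a variable occurring in a clause it has already met. Theorem 2 shows that this does not help when unary clauses are allowed.

**THEOREM 2.** *For every name heuristic and every $k\ge1$, there is an instance on $k$ variables with $f=2^k-1$ and $m\ge2(2^k-1)-k$.*

*Proof.* Fix $k$ variable names and $2(2^k-1)$ clause names, and let $d_t=2^{k-t}$. At step $t$ we define two groups $P_t,Q_t$ of $d_t$ clauses each.

Call an item for an unassigned variable a *candidate* at step $t$ if it agrees with the clauses already defined and lists exactly $d_t$ further clause names for each literal. Give the heuristic its first candidate, and let $u$ be the literal it makes true.

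The further names listed for $\bar u$ become unary clauses $\bar u$, forming $Q_t$. Those listed for $u$ become the clauses obtained by adding to $u$ one literal of each of the $k-t$ unassigned variables, in all possible ways. These form $P_t$.

Each unassigned literal occurs $d_t/2$ times in $P_t$, and $d_t/2+d_{t+1}=d_t$. Hence every candidate at step $t+1$ was a candidate at step $t$. The run is therefore the actual run on the final instance.

The heuristic satisfies exactly the groups $P_t$. The complementary assignment satisfies every $Q_t$ and all but one clause of every $P_t$. □

## 4. The threshold heuristic.

Once lengths are visible, the order does matter. For a parameter $\alpha\in[\frac12,\rho]$, define positive weights

$$a_1=b_1=\alpha,\qquad a_2=\frac\alpha3+\frac1{48\alpha^2},\qquad b_2=\alpha-a_2,$$

$$a_h=b_h=0.54\,\alpha^2\left(\frac{9\alpha}8\right)^{h-3}\qquad(h\ge3).$$

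The *score* of literal $u$ is

$$g_\alpha(u)=\sum_h\bigl(a_hn_h(u)-b_hn_h(\bar u)\bigr).$$

At $\alpha=\frac12$ we have $a_h=b_h$ for all $h$, so every variable then has a literal with nonnegative score.

*Initialization.* Set $\alpha=\rho$.

*Recursion.* Cancel complementary unary clauses. Replace $\alpha$ by the largest number in $[\frac12,\alpha]$ at which some unassigned literal has nonnegative score. Make such a literal true.

*Termination.* Stop when all variables have been set.

This is a length heuristic, since it ranks each item by the largest parameter in $[\frac12,\alpha]$ at which one of its literals qualifies.

As in the analyses [3], [5] of Johnson's heuristic, we follow an optimal assignment through the run. A remaining clause of length $h$ has value $\phi_h$ if this assignment satisfies it, and value $\psi_h$ otherwise, where

$$\psi_0=0,\qquad \phi_1=\alpha,\qquad\psi_1=1-\alpha,\qquad \phi_h=1-a_h,\qquad\psi_h=1-2a_{h+1}\quad(h\ge2).$$

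Let $\kappa=(1-\alpha)/\alpha\le1$, and let primes denote derivatives in $\alpha$. We first collect the properties of these values.

**LEMMA 1.** *For $\alpha\in[\frac12,\rho]$ and $h\ge1$:*

(i) *$\psi_h\le\phi_h$ and $\phi_h-\psi_{h-1}=b_h$.*

(ii) *$\psi_h-\psi_{h-1}\le\kappa b_h$, and $\phi_h-\phi_{h-1}\le\kappa b_h$ if $h\ge2$.*

(iii) *$\alpha\phi_h'\le a_h-(h-1)b_h$ and $\alpha\psi_h'\le-hb_h$.*

(iv) *At $\alpha=\rho$, $\phi_h\ge\rho$ and $\psi_h\ge0$.*

*Proof.* The case $h=1$ is immediate. Put $x=\alpha-\frac12\in[0,0.22]$. The function $a_2$ is convex, has minimum $\frac14$ at $\alpha=\frac12$, and equals $1-\rho$ at $\alpha=\rho$. Its chord has slope below $\frac17$, so

$$\tfrac14\le a_2\le\tfrac14+\tfrac x7\le0.54\,\alpha.\tag{1}$$

(i) The equality follows from the definitions. The inequality says that $a_h\le2a_{h+1}$. This follows from (1) for $h=2$, and from $9\alpha/4\ge1$ for $h\ge3$.

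(ii) We have $\phi_2-\phi_1=1-\alpha-a_2\le1-\alpha-\kappa a_2=\kappa b_2$. For $h\ge3$, the claim about $\phi$ says that $\alpha a_{h-1}\le a_h$. This follows from (1) for $h=3$, and from the definition for $h\ge4$.

For $h\ge3$, the claim about $\psi$ says that $2-9\alpha/4\le\kappa$, which is equivalent to $(3\alpha/2-1)^2\ge0$. For $h=2$, it says that

$$a_2\le\alpha(1-\alpha)+\frac{0.08\,\alpha^3}{1-\alpha}=\frac14-x^2+0.02\,\frac{(1+2x)^3}{1-2x}.$$

The last fraction is at least $1+8x+28x^2$. By (1), it therefore suffices that $0.02+(0.16-\frac17)x-0.44x^2\ge0$. This concave function is positive at both $0$ and $0.22$.

(iii) Differentiation gives $\alpha a_2'=\alpha-2a_2$, so $\alpha\phi_2'=a_2-b_2$. Also $\alpha\psi_2'=-2.16\alpha^2\le-2b_2$, since $b_2\le\alpha-\frac14\le\alpha^2$. For $h\ge3$, we have $\alpha\phi_h'=-(h-1)a_h$ and $\alpha\psi_h'=-2ha_{h+1}\le-ha_h$.

(iv) At $\alpha=\rho<0.72$, we have $a_2=1-\rho$ and $a_h\le a_3<0.28$ for $h\ge3$. □

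**THEOREM 3.** *The threshold heuristic satisfies $f\ge\rho m$ on every instance.*

*Proof.* Fix any reference assignment, and let $V_\alpha$ be the total value of the clauses with respect to it. We prove by induction on the number of variables that the heuristic, started at any $\alpha\in[\frac12,\rho]$, satisfies at least $V_\alpha$ clauses. For an optimal reference assignment, Lemma 1(iv) gives $V_\rho\ge\rho m$, as required.

*Base case.* With no variables, $V_\alpha=0$.

*Induction step.* A canceled pair contributes one satisfied clause and has value $\phi_1+\psi_1=1$. We may therefore assume that there are no such pairs.

Suppose the parameter is lowered from $\alpha$ to $\beta$. A clause of length $h$ with $j$ true literals contributes $ja_h-(h-j)b_h$ to the sum of the scores of the true literals. By Lemma 1(iii),

$$\gamma V_\gamma'\le\sum_{u\text{ true}}g_\gamma(u)\le0\qquad(\beta<\gamma\le\alpha).$$

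Hence $V_\beta\ge V_\alpha$.

Let $u$ be the selected literal, so that $g_\beta(u)\ge0$. Evaluate all weights at $\beta$, and give each newly satisfied clause value 1.

If the reference assignment makes $u$ false, each clause of length $h$ containing $u$ gains at least $a_h$. By Lemma 1(i), each containing $\bar u$ loses at most $b_h$. The net gain is at least $g_\beta(u)$.

If it makes $u$ true, each clause containing $u$ gains $1-\phi_h\ge\kappa a_h$. Removing $\bar u$ does not change whether the reference assignment satisfies a clause. By Lemma 1(ii), each clause containing $\bar u$ thus loses at most $\kappa b_h$. The net gain is at least $\kappa g_\beta(u)$.

In both cases, the number of newly satisfied clauses plus the value of the remaining clauses is at least $V_\beta$. The induction hypothesis completes the proof. □

Exact root finding can be avoided by lowering $\alpha$ along a grid of spacing $\eta$ while all scores are negative. The second derivatives of $\phi_h$ and $\psi_h$ are bounded uniformly in $h$, so each reduction costs $O(\eta^2n)$. Since $m\ge n/2$, this gives ratio $\rho-O(\eta)$ in time polynomial in the input size and $1/\eta$.

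## 5. A matching bound for all length heuristics.

We now build, for a given length heuristic, an instance together with a *planted* assignment that satisfies almost every clause.

A *link* is a pair of binary clauses stating that two variables are equal, or that they are different. It is *good* if the planted assignment satisfies both clauses. Setting one end of a link satisfies one clause and leaves a unary clause on the other end. For a good link, this unary clause agrees with the planted assignment exactly when the first end does.

In a first phase, every decision of the heuristic is made to disagree with the planted assignment, and the resulting unary clauses gradually cancel the original ones. In a second phase, half of the decisions disagree. This use of links to mask unary clauses follows Poloczek [11]. To reach $\rho$, we also let the variables selected in the first phase begin with correct unary clauses, and reverse their bias before they are selected. Reversal uses up links, so a heuristic could evade it by preferring variables with many links. We prevent this by letting the permitted bias decrease slowly with the number of links.

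We need two lemmas. Put

$$\theta=2\rho-\tfrac54<0.19,\qquad v^*=\frac{3\rho-2}{2-2\rho}<0.29.$$

For $0\le v\le v^*$, define

$$G(v)=\max_{1/2\le\alpha\le\rho}\left\{\left(b_2-\tfrac14\right)v+\tfrac14-a_2\right\},$$

and let $p(v)$ be the value of $b_2-\frac14$ at the maximizer.

**LEMMA 2.** *The function $p$ increases from $0$ to $\theta$. Moreover, $G(0)=0$, $G(v^*)=\theta v^*+\rho-\frac34$, and*

$$G(v)+p(v)=\left(\tfrac12+2p(v)\right)\frac v{1+2v}+p(v)\,v.\tag{2}$$

*Proof.* The maximized expression is strictly concave in $\alpha$. It is stationary when $a_2'=v/(1+v)$, or equivalently when $\alpha=2a_2(1+v)$. As $v$ increases from $0$ to $v^*$, this point increases from $\frac12$ to $\rho$. Since $b_2$ is increasing, all assertions except (2) follow by substitution. At the maximizer, $p(v)=a_2(1+2v)-\frac14$, so both sides of (2) equal $2a_2v+p(v)v$. □

The *state* of an unassigned variable is a pair of integers $(z,d)$. Here $d$ counts its links to unassigned variables, and $z$ counts its unary clauses that agree with the planted assignment minus those that disagree. Its profile shows $d$ binary clauses for each literal and $|z|$ unary clauses for one literal. Setting the other end of a good link against the planted assignment lowers both $z$ and $d$ by one. It thus preserves the *mass* $d-z$.

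Fix a large odd integer $M$, and put

$$K=\lfloor v^*M\rfloor,\qquad v_i=\frac iM,\qquad\delta(\mu)=\frac1M\ln\frac\mu M.$$

Call $(z,d)$ *admissible at level* $i\le K$ if $\lambda=d-|z|$ satisfies

$$\lambda\ge M\quad\text{and}\quad\frac{|z|}\lambda+\delta(\lambda)\le v_i.$$

There are finitely many admissible states, and admissibility does not depend on the sign of $z$.

**LEMMA 3.** *Let $(-y,d)$ be admissible at level $i$. Put $\mu=d+y$ and $w=v_i-\delta(\mu)$. Then $\mu\ge M$, $w\ge0$, and*

$$-w\le\frac y\mu\le\frac w{1+2w}+\frac1M.\tag{3}$$

*For $i\le j\le K$, every state $(z,\mu+z)$ with $-y\le z\le\mu(v_j-\delta(\mu))$ is admissible at level $j$.*

*Proof.* A state $(z,\mu+z)$ with $z\ge0$ has $\lambda=\mu$. All claims follow from this if $y\le0$.

Let $y>0$. The function $s/(\mu-2s)+\delta(\mu-2s)$ increases on $0\le s\le y$, since its derivative is

$$\frac{\mu}{(\mu-2s)^2}-\frac{2}{M(\mu-2s)}>0.$$

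Its value at $y$ is at most $v_i$. This proves $w\ge0$ and the admissibility of the states with $z<0$. Finally, $\mu/(\mu-2y)\le1+2v_i<e$, so

$$\frac y{\mu-2y}\le v_i-\delta(\mu-2y)\le w+\frac1M.$$

The map $t\mapsto t/(1+2t)$ is increasing with slope at most one for $t\ge0$. Applying it gives (3). □

**THEOREM 4.** *For every length heuristic and every $\varepsilon>0$, there is a 2-satisfiable instance with at most two literals per clause for which*

$$m\ge(1-\varepsilon)n\quad\text{and}\quad f\le(\rho+\varepsilon)n.$$

*Proof.* Let $L$ be an integer much larger than every quantity depending only on $M$. We write $O_M(1)$ for such quantities; the constants in $O(\cdot)$ are absolute. Fix a sufficiently large finite set of variable names.

At each step we *offer* a finite set of profiles, closed under interchanging the two literals. The heuristic receives its first item among those with an unused name and an offered profile. We then construct an instance in which each selected variable has the profile received, and each waiting variable always has an offered profile. The simulated run is therefore the actual run on that instance.

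*First phase.* We maintain a level $i$, an unallocated mass $N$, and a balance $B$ of spare links. Initially $i=K$, $N=L$, and $B=0$. At level $i$ we offer the profiles of all states admissible at that level.

Suppose the selected profile has $d$ links. Let $y$ be the number of its unary clauses that the heuristic satisfies minus the number it falsifies. Plant the opposite truth value, so that the variable's state is $(-y,d)$. Its $d$ links will be good, and their other ends are left open for now.

With $\mu$ and $w$ as in Lemma 3, put

$$c_j=\lfloor\mu(v_j-\delta(\mu))\rfloor\quad(i\le j\le K),\qquad z_0=\max\{c_K-1,c_i\}.$$

In a *regular* step, we give the variable $z_0$ original unary clauses, all agreeing with its planted value. It must then receive $z_0+y$ links from earlier variables. We have

$$\max\{0,-y\}\le z_0\le c_K,\qquad z_0-c_j\le\mu(v_K-v_j)\quad(i\le j\le K).\tag{4}$$

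Decrease $N$ by $\mu$, and increase $B$ by

$$\Delta=d-(z_0+y)+\mu(v_K-v_i).$$

By (3), (4), and $w<0.29$, for large $M$,

$$\Delta\ge\mu-2y-\mu w\ge\mu/3.\tag{5}$$

Let $\Lambda=O_M(1)$ bound $d$, $\mu$, $z_0+y$, and $\Delta$ for all possible steps.

The opening steps, until $B$ first reaches $\Lambda$, are exceptional. In these the selected variable has the displayed unary clauses from the outset and receives no links from earlier variables. We add $d$ to $B$ and leave $N$ unchanged. There are $O_M(1)$ such steps.

All later steps of the phase are regular. If $B\ge\Lambda+N/M$ after a regular step, subtract $N/M$ from $B$ and lower the level by one. The phase ends when the level reaches zero.

Thus $B\ge\Lambda$ after the opening steps. As long as $N/M\ge2\Lambda$, we also have $B<3\Lambda$ just after each change of level, and the sum of all the $\Delta$'s is at most $v_KL+O_M(1)$. By (5), $N\ge0.13L-O_M(1)$. The condition on $N$ therefore holds throughout, and the phase ends.

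*Attaching the open links.* With $N$ at its final value, create $\lfloor N/M\rfloor$ *main* variables, each with initial state $(K,M+K)$. Each must receive $K$ links by the end of the first phase. For these variables put $\mu=M$, $z_0=K$, and $c_j=j$, so that the last inequality of (4) holds for them too.

Require every regular or main variable that is waiting at level $j$ to have received at least $z_0-c_j$ links. By Lemma 3, and directly for the main variables, its state is then admissible whenever it is waiting. Receiving its links early does no harm.

These requirements can be met. After the opening steps, we always have

$$B=\sum_{\text{selected}}d-\sum_{\text{selected regular}}(z_0+y)-N(v_K-v_i).$$

Before a regular step, the variable about to be selected needs at most $\Lambda\le B$ links. By (4), all other waiting regular and main variables together need at most $N(v_K-v_i)$. Hence, at every time, the links required do not outnumber the links already opened.

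At the end of the phase the surplus is $O_M(1)$. For each surplus link, create a variable with initial state $(1,M+1)$ that must receive one link by the end of the phase. Now match the open links, in chronological order, to the requirements, in order of their deadlines. Finally, add at most $M$ variables with state $(0,M)$, so that the number of unassigned variables is a multiple of $M+1$. The additional variables are admissible at every positive level. When the phase ends, every unassigned variable has state $(0,M)$.

*Second phase.* The remaining variables form groups of size $M+1$, with one link between any two members of a group. For an unfinished group with $r$ selected members, offer the profiles with $M-r$ links and with no unary clause if $r$ is even, or one unary clause if $r$ is odd. Place the selected variable in a group that offered its profile.

Within each group, plant values that disagree with the heuristic's first, third, fifth, … decisions and agree with the others. Make every link good, except possibly those joining members $2j-1$ and $2j$. Choose the type of each such link so that it leaves on member $2j$ the unary clause shown in its item.

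After an even number of selections from a group, the unary clauses left on each waiting member cancel. After an odd number, exactly one remains. All profiles are therefore as offered. Choosing these planted values late does not affect the first phase, whose offers were symmetric in the two literals.

*The optimal value.* The instance has $O(L/M)+O_M(1)$ variables and $n\ge L-M$ clauses. It has no complementary unary clauses, so it is 2-satisfiable. The planted assignment can fail only unary clauses of the opening variables, and one clause for each pair of second-phase variables. Hence

$$m\ge n-O(L/M)-O_M(1).\tag{6}$$

*The heuristic value.* Define $y$ for second-phase variables as in the first phase, so that $y\le1$ for them. Every link yields one satisfied clause and one unary clause. If a variable has $q$ unary clauses when it is set, including canceled ones, then $(q+y)/2$ of them are satisfied. Thus an instance with $U$ original unary clauses and $E$ links has

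$$f=\frac U2+\frac{3E}2+\frac12\sum y,\qquad n=U+2E.$$

A regular or main variable starts with $z_0$ unary clauses and $\mu+z_0$ links. Its share of $f-\rho n$ is therefore $(\frac34-\rho)\mu-\theta z_0+y/2$. Since $z_0\ge\mu(v_K-\delta(\mu))-2$, we obtain

$$f-\rho n\le L\left(\tfrac34-\rho-\theta v_K\right)+R+O(L/M)+O_M(1),\tag{7}$$

where

$$R=\sum_{\text{regular}}\left(\theta\mu\delta(\mu)+\frac y2\right).$$

Consider a regular step at level $i$. Write $p_i=p(v_i)$, $G_i=G(v_i)$, and $\delta=\delta(\mu)=v_i-w$. As $(1+2v_i)(1+2w)<2.5$, inequality (3) gives

$$\frac y\mu\le\frac{v_i}{1+2v_i}-0.4\,\delta+\frac1M.$$

Using $\theta<0.2$, $w\le v_i$, and (2), we get

$$\theta\delta+\left(\tfrac12+2p_i\right)\frac y\mu+p_iw\le G_i+p_i+\frac1M.$$

Together with (5), this yields

$$\theta\mu\delta+\frac y2\le\mu G_i+p_i\Delta+\frac\mu M.\tag{8}$$

Let $N_i$ be the value of $N$ when level $i$ begins, so that $N_K=L$. At level $i$ the masses sum to $N_i-N_{i-1}$, and the $\Delta$'s sum to at most $N_{i-1}/M+2\Lambda$. Since $G$ is a maximum of linear functions, $G_i-G_{i-1}\ge p_{i-1}/M$. The first two terms on the right of (8), summed over level $i$, are therefore at most

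$$N_iG_i-N_{i-1}G_{i-1}+\frac LM(p_i-p_{i-1})+O_M(1).$$

Summing over the levels gives $R\le LG(v_K)+O(L/M)+O_M(1)$.

By Lemma 2, $\frac34-\rho-\theta v+G(v)$ vanishes at $v^*$. Its slope is bounded, so it is $O(1/M)$ at $v_K$. Hence (7) gives

$$f\le\rho n+O(L/M)+O_M(1).$$

The theorem follows from this and (6) on taking first $M$ and then $L$ sufficiently large. □

Theorems 3 and 4 show that the best performance ratio of a length heuristic is exactly $\rho$, both for Msat and for its restriction to clauses with at most two literals.

## 6. Conclusion.

With the literal counts used in [7], no deterministic ordering rule improves the worst-case ratio $\frac12$, so the randomization introduced there is necessary. Counts by length allow a deterministic heuristic to exceed $\frac23$. Once complementary unary clauses are canceled, however, the best ratio that a priority algorithm can obtain from these counts is $\rho$, short of the $\frac34$ available with random truth values. We have not determined the best ratio for heuristics that also see the canceled clauses or the other variables in each clause, or for count heuristics that randomize both the order and the truth values.
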